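\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pb}{\overline{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Counting the jobs is enough: Foreground-Background scheduling
under a power budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A server receives a Poisson stream of i.i.d.\ jobs and consumes power
$s^\alpha$ at speed $s$, where $\alpha>1$. A job has finite mean length and
passes through a Markov chain of observable phases, each exponential or of
announced length. The aim is to minimize the average number of jobs subject to
a limit on the average power. We show that a multi-level Foreground-Background
discipline, with a speed that depends only on the number of jobs present, is
optimal to within a factor that depends only on $\alpha$. The optimum obeys a
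square-root law: if the budget exceeds the stability minimum by a fraction
$\eps\le1$, it has the order of the best performance at a constant speed with
spare capacity $\sqrt\eps$. For a fixed job model with finitely many
exponential phases, and a fixed number $k$ of working speeds, the optimum as
$\eps\to0$ has order $(\eps^{-1}\log^{(k-1)}\eps^{-1})^{1/2}$, where the
logarithm is iterated $k-1$ times.
\end{abstract}

\section{Introduction}

A processor with adjustable speed has two decisions to make: which job to
serve, and how fast. Marin and Mitrani \cite{mm} analysed a simple way of
making them. A job is demoted from a foreground to a background queue when it
changes phase, and the speed is a function of the number of jobs present. They
solved the model with two exponential phases and optimized the speeds
numerically. Their experiments suggested that one intermediate speed yields
most of the available gain.

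This leaves open the question of how good such policies are. The number of jobs
is a crude signal. It does not distinguish a reserve of long jobs, which will
keep the server occupied, from a crowd of short ones which is about to vanish.
A controller that sees the state of every job, and chooses schedule and speed
together, might be expected to do far better.

We prove that it gains at most a constant factor. The setting is a single server
with Poisson arrivals and power function $s^\alpha$. Jobs may have any number
of phases, of exponential or announced length, and only their mean length is
assumed finite. The factor depends on $\alpha$ alone, and no violation of the
power budget is allowed. This last point is what makes the comparison
demanding. Every stable policy must pay for running at the average speed at
which work arrives, and when the budget is tight, performance is governed by
the small excess over that amount.

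The proof also finds the order of the optimum. A relative excess $\eps$ buys
spare capacity of order $\eps$ if the speed is constant. With modulation it is
worth spare capacity of order $\sqrt\eps$, and no more, whatever the job model.

A second theorem gives the value of each additional speed when the job model is
fixed and has finitely many exponential phases. With one working speed the
average number of jobs has order $1/\eps$. One intermediate speed reduces it to
$\sqrt{\log(1/\eps)/\eps}$, and each further one merely iterates the logarithm.
This is an asymptotic counterpart of the observation in \cite{mm}, with
switching thresholds that may be placed freely.

\subsection{Related literature}

Optimal occupancy-dependent speeds were found by George and Harrison \cite{gh}
for the M/M/1 queue, and studied by Wierman et al.\ \cite{wat} under
Processor-Sharing. In neither model is the schedule optimized. For known job
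sizes, Bansal et al.\ \cite{bcp} and Andrew et al.\ \cite{alw} showed that
Shortest-Remaining-Processing-Time with an occupancy-dependent speed is
constant-competitive for the sum of response time and energy. Such a guarantee
permits a constant multiple of the optimal energy, so it does not control the
excess considered here. For a fixed energy budget and adversarial arrivals, no
constant ratio is possible \cite{bps}.

Square-root trade-offs go back to Berry and Gallager \cite{bg}; see also Neely
\cite{nee}. Their delay is proportional to the workload, so scheduling plays no
part. Vineeth and Mukherji \cite{vm} treat the state-dependent M/M/1 queue.
Kim and Randhawa \cite{kr}, and Qu and Varma \cite{qv}, study the corresponding
control of the arrival rate. In \cite{kr} two prices are shown to obtain most of
the benefit of dynamic pricing, and the cases $k=1,2$ of our second theorem are
analogues of that work. We have not found a published guarantee for
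occupancy-dependent speeds under a budget which is uniform in the job model.

At constant speed the optimal scheduler is the Gittins policy; see \cite{sh}.
Several of our tools come from its theory. They are the stopping problem of
Whittle \cite{whi}, the prevailing charge of Weber \cite{web}, and the relation
between work and number of jobs of Scully et al.\ \cite{sgh}. Our scheduler is a
multi-phase version of the monotonic Gittins policy of \cite{mg}. Weighting
jobs by their position in the order of completion, as in Lemma~\ref{reserve}, is
familiar from the potential function of \cite{bcp}.

\subsection{Structure of the paper}

Section 2 describes the model and states the theorems. The lower bound is
derived in Section 3, and a policy that matches it is constructed in Section 4.
Section 5 contains examples, and Section 6 deals with a fixed number of speeds.
Conclusions are drawn in Section 7. Three lemmas are proved in the Appendix.

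\section{The single-server model}

The system starts empty and receives i.i.d.\ jobs in a Poisson stream of rate
$\lambda$. A job is an almost surely finite sequence of phases, whose types form
a Markov chain on a countable set. The length of a phase, measured in work, has
a distribution on $(0,\infty)$ determined by its type. Depending on the type,
that length is either exponential and hidden, or arbitrary and announced when
the phase is entered. The \emph{state} of a job consists of its current type
and, in an announced phase, the remaining length. States are observable. This
covers Coxian jobs with visible phases, known sizes with any distribution, and
unknown integer sizes with any distribution.

The total length $T$ of a job has finite mean. The unit of speed is chosen so
that $\lambda E[T]=1$.

A policy uses the observed history to choose the speed $s(t)\ge0$ and to
allocate it among the $N(t)$ jobs present. Preemption is free, and $s=0$ when
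$N=0$. For a process $f$ and a time-dependent event $\mathcal E$, write
\[
\av f=\limsup_{t\to\infty}\frac1t\int_0^tE[f(v)]\,dv,\qquad
\av{f;\mathcal E}=\av{f\one_{\mathcal E}},\qquad
\Pb(\mathcal E)=\av{\one_{\mathcal E}}.
\]
When several bounded averages occur in one argument, we work along a sequence of
horizons on which they all converge. Every sequence has such a subsequence, so
the resulting upper bounds hold for the upper limits.

If $\av N<\infty$, the average speed converges to 1. Indeed, the mean unfinished
work at time $t$ is at most $cE[N(t)]+\lambda tE[T;T>c]$ for every $c$. Also,
for $0<\theta<1$ and large $t$, the interval $[(1-\theta)t,t]$ contains a point
where $E[N]\le(\av N+1)/\theta$. Hence, for such a policy,
\begin{equation}\label{psi}
\av{s^\alpha}=1+\av{\psi(s)},\qquad \psi(s)=s^\alpha-1-\alpha(s-1).
\end{equation}
The function $\psi$ is convex, and on every bounded interval it lies between two
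positive multiples of $(s-1)^2$. Define
\[
N^*(\eps)=\inf\{\av N:\av{s^\alpha}\le1+\eps\},\qquad
L(\delta)=\inf\{\av N:s\le1+\delta\}.
\]

To describe the scheduler, consider one job in state $x$. It may be abandoned,
now or between phases, at a penalty $q$. Let $V_q(x)$ be the least expected sum
of work and penalty. Then $V_q(x)=\min\{q,C_q(x)\}$, where $C_q(x)$ is the mean
remaining length of the phase plus the mean of $V_q$ in the next state. As a
function of $q$, $C_q(x)$ is concave, bounded, and positive at 0. There is thus
a unique solution of $C_q(x)=q$, the Gittins \emph{rank} of $x$, and continuing
is optimal exactly when the rank is at most $q$. The rank does not increase
during a phase.

The \emph{level} of a job, and of its current phase, is the largest rank that
the job has had so far. The \emph{multi-level Foreground-Background} (FB)
discipline serves the job of lowest level, breaking ties by order of arrival.
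Thus jobs are demoted but never promoted. A \emph{threshold policy} is FB with a
speed that is a nondecreasing function of $N$, taking finitely many values.

\begin{theorem}\label{main}
For each $\alpha>1$ there is a constant $C$ such that, for every job model of
the above kind and every $\eps>0$, some threshold policy satisfies
\[
\av{s^\alpha}\le1+\eps,\qquad \av N\le C\,N^*(\eps).
\]
If $\eps\le1$, that policy has at most $C+\log_2\log_2(2/\eps)$ speeds, and
\[
C^{-1}L(\sqrt\eps)\le N^*(\eps)\le C\,L(\sqrt\eps).
\]
This remains true if the policies in the definition of $N^*$ know all arrival
instants and initial job states in advance.
\end{theorem}

Let $N_k^*(\eps)$ be the optimum over policies that use at most $k$ positive
speeds and have no knowledge of future arrivals. Write $\log^{(j)}$ for the
$j$-fold iterated logarithm, with $\log^{(0)}x=x$, and $\asymp$ for equality up
to constant factors.

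\begin{theorem}\label{few}
Fix $\alpha>1$, $k\ge1$ and a job model with finitely many phase types, all
exponential. Then, as $\eps\to0$,
\[
N_k^*(\eps)\asymp\sqrt{\eps^{-1}\log^{(k-1)}(1/\eps)}\;,
\]
and this order is attained by threshold policies. The constants may depend on
$\alpha$, $k$ and the job model.
\end{theorem}

\section{Constant speed and a lower bound}

Let $R$ be the final level of a job and $S_q$ the total length of its phases of
level at most $q$. Serving while the rank is at most $q$ is optimal in the
stopping problem, so $V_q(x)=E_x[S_q]+qP_x(R>q)$. Since $V_q(x)$ is an infimum
of affine functions of $q$, it has $P_x(R>q)$ as a supergradient. Therefore
$V_q(x)=E_x[\min(R,q)]$ and $E_x[S_q]=E_x[R;R\le q]$. It follows that, for every
$\varphi\ge0$, and conditionally on the past of an unfinished job,
\begin{equation}\label{am}
E\Big[\sum_{\text{remaining phases}}(\text{remaining length})\,
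\varphi(\text{level})\Big]\le E[R\varphi(R)].
\end{equation}
For a new job this is an equality. For a job of current level $l$, apply that
equality from its present state to $\varphi(\max(l,\cdot))$.

In particular, the remaining work at levels up to $q$ always has conditional
mean at most $q$. Writing $S^{n+1}=n(n+1)\int_0^St^{n-1}(S-t)\,dt$, we get
\begin{equation}\label{mom}
E[S_q^{n+1}]\le(n+1)\,q\,E[S_q^n],\qquad n\ge1.
\end{equation}

Introduce the functions
\[
\eta(q)=\lambda E[R;R>q]=1-\lambda E[S_q],\quad
b(q)=\frac\lambda2E[S_q^2],\quad H(r)=\int_r^\infty\frac{b(q)}{q^2}\,dq.
\]
Thus $\eta(q)$ is the load offered at levels above $q$. They satisfy
\begin{equation}\label{H}
\frac{b(r)}r\le H(r),\qquad
\eta(r-)\le\lambda E[T;R\ge r]\le2H(r),\qquad \frac12\le H(0)\le1.
\end{equation}
The first inequality holds because $b$ is nondecreasing. Next, $S_q=T$ when
$R\le q$, so $E[T;R<r]\le E[R;R<r]$, while $E[T]=E[R]$. This gives the second.
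For the same reason,
\[
2H(r)\ge\lambda E[T^2/R;R\ge r]\ge\lambda E[2T-R;R\ge r]\ge\lambda E[T;R\ge r].
\]
Finally, $H(0)=\lambda E\int_0^T\int_0^\infty(S_q-t)^+q^{-2}\,dq\,dt$, and the
inner integral has conditional mean at most 1, by (\ref{am}) with
$\varphi(q)=1/q$.

For $\delta>0$ put $a(q)=\eta(q)+\delta$, and let $\mu$ be the Stieltjes measure
of $1/a$:
\begin{equation}\label{mu}
\mu(dq)=\frac{\lambda q\,P(R\in dq)}{a(q)a(q-)}.
\end{equation}
All our bounds will be in terms of
\begin{equation}\label{Lam}
\Lambda(\delta)=\int_0^\infty\frac{b(q)}{q^2a(q)}\,dq
=\frac{H(0)}{1+\delta}+\int H\,d\mu .
\end{equation}
Clearly $\Lambda(\delta)$ is nonincreasing, $\delta\Lambda(\delta)$ is
nondecreasing, and $1/(2+2\delta)\le\Lambda(\delta)\le1/\delta$.

For the analysis, imagine that all phases of a job are sampled on arrival. Let
$W_q(t)$ be the total remaining length of the phases of level at most $q$. Under
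FB, phases behave as tasks with fixed preemptive priorities. A job of length $T$
and final level $q$, arriving at $t_0$, departs at the first $t$ for which
\begin{equation}\label{tag}
\int_{t_0}^ts(v)\,dv=W_q(t_0-)+T+A_q(t_0,t],
\end{equation}
where $A_q$ is the arriving work of level strictly below $q$. Its rate is
$1+\delta-a(q-)$. At constant speed $1+\delta$, the steady-state mean of $W_q$
is $b(q)/a(q)$, by the Pollaczek-Khinchin formula. Wald's identity and Little's
result then give the usual expression (cf.\ \cite{soap}) for the average number
of jobs whose final level lies in a set $J$:
\begin{equation}\label{nu}
\nu(J)=\lambda E\Big[\frac{b(R)/a(R)+T}{a(R-)}\,;R\in J\Big],\qquad
\nu\big((0,\infty)\big)\le3\Lambda(\delta).
\end{equation}
To see the inequality, use (\ref{H})--(\ref{Lam}). The first term is
$\int q^{-1}b(q)\,\mu(dq)\le\Lambda$. The second is
$(1+\delta)^{-1}+\int\lambda E[T;R>q]\,\mu(dq)\le2\Lambda$.

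A \emph{copy} will mean an FB system with constant speed which starts empty at a
given time and receives the same jobs from then on. Its variables carry hats,
and its speed is $1+\delta$ unless stated otherwise. Put
$Y=\int_0^\infty W_q\,q^{-2}dq$. In the steady state,
$E[\hat Y]=\Lambda(\delta)$.

\begin{lemma}\label{second}
If $\delta\le1$, then $E[\hat Y^2]\le43\Lambda(\delta)^2$ in the steady state.
\end{lemma}

Now take any policy, possibly one that knows future arrival instants and initial
states. By (\ref{am}), $E[N(t)]\ge E[Y(t)]$. Start a copy at time 0 and define
\[
Q(t)=\max_{v\le t}\int_v^t(s(v')-1-\delta)\,dv' .
\]
If $Q(t)=0$, the policy has done no more than $(1+\delta)(t-v)$ work in any
interval $[v,t]$. Then $W_q(t)\ge\hat W_q(t)$ for all $q$, and so
$Y(t)\ge\hat Y(t)$. By time reversal of the input, $\hat Y(t)$ increases
stochastically to its steady state. If $s\le1+\delta$, then $Q\equiv0$, and
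together with (\ref{nu}) we obtain
\begin{equation}\label{L}
\Lambda(\delta)\le L(\delta)\le3\Lambda(\delta).
\end{equation}
In general, $0\le Q(t)=\int_0^t(s-1-\delta)\one_{Q>0}\,dv$, so
$\Pb(Q>0)\le\av{(s-1)^+}/\delta$. For $\delta\le1$, Lemma~\ref{second} and the
Cauchy-Schwarz inequality give
\[
\av N\ge\Lambda(\delta)\Big[1-\sqrt{43\av{(s-1)^+}/\delta}\,\Big].
\]
Suppose that $\av N<\infty$ and that the budget is met with $\eps\le1$. By
(\ref{psi}) and Jensen's inequality, $\av{(s-1)^+}\le C_0\sqrt\eps$, with
$C_0\ge1$ depending only on $\alpha$. If $\delta=172C_0\sqrt\eps\le1$, we get
$\av N\ge\Lambda(\delta)/2\ge\Lambda(\sqrt\eps)/(344C_0)$. Otherwise
$\Lambda(\sqrt\eps)\le172C_0$, and we use H\"older's inequality, which for every
$\eps>0$ gives
\begin{equation}\label{hol}
\av N\ge\Pb(N>0)\ge(1+\eps)^{-1/(\alpha-1)}.
\end{equation}
This proves the lower bound in Theorem~\ref{main}.

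It also settles the case $\eps>1$. The single speed
$\sigma=(1+\eps)^{1/(\alpha-1)}$ meets the budget and has
$\av N\le3/(\sigma-1)$, whereas (\ref{hol}) says that $N^*(\eps)\ge1/\sigma$.

\section{Construction of the policy}

Consider a threshold policy with top speed $1+\delta$. Denote its shortfall by
$D=1+\delta-s\ge0$, and suppose that $D=0$ when $N>K$. Stopping times will refer
to the history in which jobs are fully revealed on arrival.

\begin{lemma}\label{int}
Let $0<r\le\infty$. Let $\tau\le\tau'$ be bounded stopping times such that, when
$\tau<\tau'$, there is no work of level below $r$ at time $\tau$. Write
$\mathcal I[f]=E\int_\tau^{\tau'}f\,dt$. Let $X$ be the number of jobs present
with $R<r$, and start a copy at $\tau$.
\begin{enumerate}
\item[(a)] $X\ge\hat X$, and
$\displaystyle\mathcal I[X-\hat X]\le\frac{\mathcal I[DX]}{a(r-)}
+\int_{(0,r)}\frac{\mathcal I[DW_q]}q\,\mu(dq)$.
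\item[(b)] If $p$ is the steady-state probability that $\hat X\le x$, then
$\mathcal I[\one_{\hat X\le x}]\ge p\,\mathcal I[1]$.
\item[(c)] Let $M$ be the number of jobs present with $R$ in an interval
$J\subset(0,r)$, and let $0<h\le a(r-)$. Then
$\mathcal I[\one_{M>28\nu(J)}]\le\frac12\mathcal I[1]+3\mathcal I[D]/h$.
\end{enumerate}
\end{lemma}

Apply (a) with $r=\infty$, $\tau=0$ and $\tau'=t$. Since $D$ is observable and
vanishes for $N>K$, we have $E[DN]\le KE[D]$ and $E[DW_q]\le qKE[D]$. Hence
$\av N\le3\Lambda(\delta)+2K\av D/\delta$. This is finite, so the average speed
is 1. Thus
\begin{equation}\label{N}
\av D=\delta,\qquad \av N\le3\Lambda(\delta)+2K.
\end{equation}

It remains to achieve $\av{D^2}=O(\delta^2)$ with $K=O(\Lambda(\delta))$.
Slowing down makes the jobs of high level accumulate, and they form a reserve
that protects the server from having to slow down further. The next lemma
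expresses that effect.

\begin{lemma}\label{reserve}
Let $0<r<\infty$, $0<\gamma\le1$, $z=1/(1+\gamma)$ and $\theta=\gamma/r$. Let
$B$ be the number of jobs present with $R\ge r$, let $U$ be the remaining work
of level below $r$, and put $G=z^Be^{-\theta U}$. Let $\omega$ be the indicator
that $U\le1/\theta$ has held ever since $U$ was last zero. Then
\begin{align}
\av{DG}&\le[\delta+3\gamma H(r)]\,\av{z^B},\label{r1}\\
z\,\eta(r-)\av{z^B}&\le[\tfrac54\eta(r-)+\delta+2\gamma H(r)]\,
\av{z^B\omega}+\av{z^B\omega D}.\label{r2}
\end{align}
\end{lemma}

The controller does not see the reserve $B$. It sees $B$ plus the number of
other jobs, and that number may itself be of order $\Lambda$. Allowing a margin
of that size between every two thresholds would cost an unbounded factor.
Instead, each threshold will rely on the rare moments when the number of
low-level jobs is exceptionally small, and will apply a correspondingly larger
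shortfall. The margins are then differences of quantiles, and their sum
telescopes.

\subsection{The thresholds}

Let $\delta\le2^{-33}$ and $\Lambda=\Lambda(\delta)$. For $i\ge1$ define
\[
h_i=2^i\delta,\qquad r_i=\inf\{q>0:\eta(q)\le h_i\},\qquad
\ell_i=H(r_i)/h_i .
\]
If $h_i\ge1$, then $r_i=0$. Otherwise $r_i>0$, $\eta(r_i-)\ge h_i$ and
$\ell_i\ge1/2$. The sum of $1/h_i$ over those $i$ with $r_i\le q$ is at most
$2/\max(2\delta,\eta(q))\le3/a(q)$. Therefore
\begin{equation}\label{ell}
\sum_i\ell_i\le3\Lambda .
\end{equation}

For $j\ge4$ put $u_j=2^j$. Let $\hat X_j$ be the steady-state number of jobs
with $R<r_{3u_j}$ at constant speed $1+\delta$. Let $x_j$ be the least integer
for which $P(\hat X_j\le x_j)\ge2^{-u_j}$. Both $\hat X_j$ and $x_j$ are
nonincreasing in $j$, and $x_4\le6\Lambda$ by Markov's inequality.

Let $m\ge4$ be the largest $j$ with $h_{2u_j}\le1/2$. For $4\le j\le m$, choose
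$i_j$ to minimize $\ell_i$ over $u_j/2<i\le u_j$, and set
\[
\gamma_j=\frac1{1200\,\ell_{i_j}},\qquad J_j=[r_{3u_j},r_{i_j}),\qquad
g_j=x_j-x_{j+4}+28\nu(J_j)+\frac{16u_j}{\gamma_j}.
\]
The differences $x_j-x_{j+4}$ add up to at most $24\Lambda$. The intervals $J_j$
and $J_{j'}$ are disjoint when $j'\ge j+3$, so $\sum\nu(J_j)\le9\Lambda$. By
(\ref{ell}), $\sum u_j\ell_{i_j}\le6\Lambda$. Hence
\begin{equation}\label{K}
K=2\sum_{j=4}^mg_j=O(\Lambda),
\end{equation}
with an absolute constant. The thresholds are
\[
n_{m+1}=0,\qquad n_j=n_{j+1}+g_j+2^{-u_j}K\quad(4\le j\le m),
\]
so that $n_4\le K$. The policy has $D=0$ when $N>n_4$, and $D=h_{2u_j}$ when
$n_{j+1}<N\le n_j$. When $N=0$ the shortfall is $1+\delta$.

\begin{proposition}\label{tail}
For $4\le j\le m$, this policy has $\Pb(N\le n_{j+1})\le8\cdot2^{-16u_j}$.
\end{proposition}

\begin{proof}
Write $u=u_j$, $h=h_{i_j}$, $r=r_{i_j}$, $r'=r_{3u}$ and $\gamma=\gamma_j$, and
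use the notation of Lemma~\ref{reserve}. Split $N=B+M+X$ according to whether
$R\ge r$, $r'\le R<r$ or $R<r'$. Put
\[
A=\av{z^B},\qquad y=28\nu(J_j),\qquad
\beta=n_{j+1}-x_{j+4}+16u/\gamma,\qquad \zeta=1/200 .
\]
The main task is to show that $A\le7z^\beta$.

Since $i_j\ge9$, we have $\delta+3\gamma H(r)\le\zeta h\le\zeta\eta(r-)$. Also
$\gamma\le1/600$ and $z^B\omega\le3G$. Thus (\ref{r1}), followed by (\ref{r2}),
gives
\begin{equation}\label{s1}
\av{z^B\omega D}\le3\zeta hA,\qquad \av{z^B\omega}\ge A/2 .
\end{equation}
Given the observed history, $G$ is a product of independent factors, one for
each job. Each is at most 1 and has mean at least $1-2\gamma\ge1/2$. Each job
contributes at most $q$ to the mean of $W_q$. Consequently, at every time,
\begin{equation}\label{s2}
E[z^B\omega DW_q]\le3E[DGW_q]\le6qK\,E[DG].
\end{equation}

The weight $z^B$ is a positive combination of the indicators of $\{B\le n\}$.
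The times at which $B\le n$ and $\omega=1$ form intervals whose endpoints are
stopping times. Each begins with $U=0$, because only then can $B$ fall or
$\omega$ rise. Apply Lemma~\ref{int}(c) on these intervals, truncated at the
horizon, and sum. With (\ref{s1}), the result is
\[
\av{z^B\omega;M\le y}\ge\tfrac12\av{z^B\omega}-3\av{z^B\omega D}/h
\ge(\tfrac14-9\zeta)A .
\]
Hence the weight $w=z^B\omega\one_{M\le y}\one_{B\le\beta}$ satisfies
\begin{equation}\label{s3}
\av w\ge(\tfrac14-9\zeta)A-z^\beta .
\end{equation}

Decompose $w$ into intervals in the same way. Each begins with no work below
level $r'$, since only then can $M$ fall. Start a copy on each interval. By
Lemma~\ref{int}(b), the event $\hat X\le x_j$ occupies at least a fraction
$2^{-u}$ of its mean length. When that event occurs, either
$X-\hat X>2^{-u}K$, or
\[
N\le\beta+y+x_j+2^{-u}K=n_j ,
\]
and in the second case $D\ge h_{2u}$. The first case is impossible if $r'=0$.
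Otherwise $a(r'-)\ge h_{3u}$ and $\mu((0,r'))\le1/h_{3u}$, and we can bound it
by Markov's inequality, Lemma~\ref{int}(a), (\ref{s2}) and $DX\le DK$. Summing
over the intervals, and recalling that $\av{DG}\le\zeta hA$ and $h\le h_u$,
\[
2^{-u}\av w\le\frac{(3+6)K\zeta hA}{2^{-u}K\,h_{3u}}+\frac{3\zeta hA}{h_{2u}}
\le12\,\zeta\,2^{-u}A .
\]
Together with (\ref{s3}), this gives $(\frac14-21\zeta)A\le z^\beta$, and so
$A\le7z^\beta$.

Finally, $N\le n_{j+1}$ implies that $B\le\beta-16u/\gamma$ or $X<x_{j+4}$. The
first event has average probability at most $7z^{16u/\gamma}\le7\cdot2^{-16u}$.
By comparison with a copy started at time 0, the second has average probability
at most
\[
P(\hat X_j<x_{j+4})\le P(\hat X_{j+4}<x_{j+4})\le2^{-16u}.
\]
The proposition follows.\qed
\end{proof}

\subsection{Energy consumption}

The band $n_5<N\le n_4$ contributes at most $2^{32}\delta\av D=2^{32}\delta^2$
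to $\av{D^2}$. In the band whose upper end is $n_{j+1}$, the shortfall is at
most $4\cdot2^{4u_j}\delta$. For $j=m$ that band is the empty system, and the
bound follows from the maximality of $m$. By Proposition~\ref{tail},
\[
\av{(s-1)^2}\le\av{D^2}\le2^{32}\delta^2+128\,\delta^2\sum_{j\ge4}2^{-8u_j}
\le2^{33}\delta^2 .
\]
For $\eps\le1$, take $\delta=c\sqrt\eps$. By (\ref{psi}), the budget is met for
a sufficiently small $c$ depending only on $\alpha$. By (\ref{N}), (\ref{K}) and
(\ref{L}),
\[
\av N=O(\Lambda(c\sqrt\eps))=O(L(\sqrt\eps)/c).
\]
There are fewer than $m\le\log_2\log_2(1/\delta)$ speeds. This completes the
proof of Theorem~\ref{main}.

\section{Special cases}

Take the Coxian jobs of \cite{mm}, with phase means $1/\nu_1$ and $1/\nu_2$, and
probability $p>0$ of a second phase. Let $w=\lambda p/\nu_2$ be the share of the
load due to second phases. Assume that $w>p$, or equivalently
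$\nu_1(1-p)>\nu_2$. The two ranks are then $1/(\nu_1(1-p))$ and $1/\nu_2$, and
FB is exactly the two-queue discipline of \cite{mm}. Formula (\ref{nu}) gives
$[\delta+w^2+p(1-w)]/[\delta(w+\delta)]$ for the average number of jobs. Hence
\[
N^*(\eps)\asymp\frac{\sqrt\eps+w^2+p}{\sqrt\eps\,(w+\sqrt\eps)},
\]
uniformly in $0<p<w<1$ and $\eps\le1$. For example, if $w=\eps^{1/4}$ and
$p\le\sqrt\eps$, the optimum has order $\eps^{-1/4}$. With a single speed, the
best possible order is $\eps^{-3/4}$.

Next, let the sizes be unknown integers, with $P(T>n)=(n+1)^{-\xi}$ for a fixed
$\xi>1$. The failure rate decreases, the rank is its reciprocal, and FB is
Least-Attained-Service with unit quanta. For large $q$ we have
$\eta(q)\asymp q^{1-\xi}$, while $b(q)$ has order 1, $\log q$ or $q^{2-\xi}$
according as $\xi>2$, $\xi=2$ or $\xi<2$. Evaluating (\ref{Lam}) shows that, as
$\eps\to0$,
\[
N^*(\eps)\asymp
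\begin{cases}
\eps^{-(\xi-2)/(2\xi-2)},&\xi>2,\\
\log^2(1/\eps),&\xi=2,\\
\log(1/\eps),&1<\xi<2.
\end{cases}
\]

Lastly, consider the linear cost $c_1\av N+c_2\av{s^\alpha}$ of \cite{mm}, with
$0<c_1\le c_2$. The amount $c_2$ is unavoidable. Minimizing over $\eps$ in
Theorem~\ref{main} shows that the least possible excess over $c_2$ has order
\[
\inf_{0<\delta\le1}\,[c_1L(\delta)+c_2\delta^2].
\]
Threshold policies attain this order, with constants depending only on $\alpha$.

\section{A fixed number of speeds}

We now prove Theorem~\ref{few}. In this section constants may depend on
$\alpha$, $k$ and the job model, and $U$ is the total unfinished work. The
bounded process $e^{-\theta U}$ has zero average drift. Therefore any policy
without knowledge of future arrivals satisfies
\begin{equation}\label{lap}
\av{(1-s)e^{-\theta U}}=\kappa(\theta)\av{e^{-\theta U}},\qquad
\kappa(\theta)=1-\frac\lambda\theta E[1-e^{-\theta T}].
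\end{equation}
The function $\kappa$ is continuous, and $\kappa(\theta)\asymp\theta$ for
$\theta\le1$.

For the lower bound, take a policy that meets the budget and has
$\av N=n<\infty$. Since $\eta$ vanishes beyond the largest rank,
$\Lambda(\delta)\asymp1/\delta$, and Theorem~\ref{main} gives $\eps n^2\ge c>0$.
There is an $x^*\in(0,1)$ such that every $x\in(0,x^*]$ equals
$\kappa(\theta)/2$ for some $\theta=O(x)$. As $\av U=O(n)$, (\ref{lap}) and
Jensen's inequality give
\[
\av{1-s\,;1-s>x}\ge x\av{e^{-\theta U}}\ge xe^{-Cxn}.
\]
Let $x'$ be the smallest available value of $1-s$ that exceeds $x$. By
(\ref{psi}),
\begin{equation}\label{next}
x'\,x\,e^{-Cxn}\le\av{(1-s)^2;s<1}\le C\eps .
\end{equation}
For small $\eps$, start from $x_0=1/n\le x^*$ and put $x_{j+1}=x_j'$. One of the
speeds is at least 1, so $1-s$ has at most $k$ positive values, the largest
being 1. Hence $x_j>x^*$ for some $j\le k$.

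Until then, (\ref{next}) gives $nx_{j+1}\le C\eps n^2e^{Cnx_j}$. For a large
constant $C'$, the numbers $y_j=C'\max(nx_j,\eps n^2)$ therefore satisfy
$y_1=O(\eps n^2)$ and $y_{j+1}\le e^{y_j}$. It follows that
\[
\log^{(k-1)}(x^*n)=O(\eps n^2).
\]
For $k=1$ this says that $n$ has order at least $1/\eps$. For $k\ge2$,
substitute $n\ge\sqrt{c/\eps}$ in the left-hand side to obtain the required
bound.

The upper bound for $k=1$ is given by the speed $(1+\eps)^{1/(\alpha-1)}$. For
$k\ge2$ and small $\eps$, put
\[
v_j=\log^{(k-j)}(1/\eps)\quad(1\le j\le k),\qquad \delta=\sqrt{\eps/v_1}.
\]
Let $n_k=0$, and $n_j=C_1^{k-j}/\delta$ for $j<k$. Use speed $1+\delta$ when
$N>n_1$, and speed $1-\delta v_j$ when $n_{j+1}<N\le n_j$. By (\ref{N}),
$\av N=O(1/\delta)$, which is the order claimed.

To bound the power, note that there are finitely many types. Hence, for
$\theta\le1$, the mean of $e^{-\theta U}$ given the observed history lies
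between $e^{-c''\theta N}$ and $e^{-c'\theta N}$, for positive constants $c'$
and $c''$. Fix $j<k$, put $h=\delta v_j$, and choose $\theta\asymp h$ with
$\kappa(\theta)=h/2$. We have $1-s\ge h$ when $N\le n_j$, and $1-s\ge-h$ always.
Thus (\ref{lap}) yields $\av{e^{-\theta U};N\le n_j}\le3e^{-c'\theta n_j}$. If
$C_1$ is large enough,
\[
\Pb(N\le n_{j+1})\le3e^{-\theta(c'n_j-c''n_{j+1})}\le3e^{-2v_j}=3/v_{j+1}^2 .
\]
The shortfall is at most $2\delta v_j$ in band $j$, and at most $2\delta v_k$ in
the empty system. Therefore
\[
\av{D^2}\le2\delta v_1\av D+12(k-1)\delta^2=O(\eps).
\]
Replacing $\eps$ by a small constant multiple of itself meets the budget and
completes the proof.

\section{Conclusions}

For a single server with Poisson input and power $s^\alpha$, demoting jobs as
they change phase and setting the speed by their number is optimal up to a
factor depending only on $\alpha$. Under a tight budget, the order of the optimum
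can be read off from the same queue at constant speed. For a fixed model with
finitely many exponential phases, one intermediate speed secures the optimal
power of $\eps$, and further speeds reduce only a logarithmic factor.

The constants in the proofs are very large, and the thresholds of Section 4 are
not meant for practical use. The results justify searching within this class of
policies, for instance with the exact solution of \cite{mm}. They do not cover
general power functions, switching costs or several servers.

\section*{Appendix}

{\bf Proof of Lemma \ref{second}.}
Let $m_q=b(q)/a(q)$ and $q<p$. The pair $(\hat W_q,\hat W_p)$ is a Markov
process with ordered components, of the kind studied by Kella \cite{kel}. All
its moments are finite, by (\ref{mom}). Equating the mean drift of
$\hat W_q^2\hat W_p$ to zero gives
\[
2a(q)E[\hat W_q\hat W_p]+a(p)E[\hat W_q^2]
=2b(q)m_p+2\lambda m_qE[S_qS_p]+\lambda E[S_q^2S_p].
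\]
Hence
\[
\mathrm{Cov}(\hat W_q,\hat W_p)\le\frac\lambda{a(q)}
E\big[(m_qS_q+S_q^2/2)\,S_p\big].
\]
Condition on the job's progress through its first $S_q$ units of work. By
(\ref{am}), the conditional mean of $\int_q^\infty S_p\,p^{-2}dp$ is at most
$S_q/q+\one_{R>q}$. Now use $\lambda E[S_q^3]\le6qb(q)$, and
\[
\lambda E[S_q;R>q]\le\lambda E\big[S_q^2/(2q)+\tfrac12q\one_{R>q}\big]
\le b(q)/q+a(q)/2 .
\]
These give
\[
\int_q^\infty\mathrm{Cov}(\hat W_q,\hat W_p)\frac{dp}{p^2}
\le\frac{3m_q^2}q+\frac92m_q .
\]
Since $m_q$ is nondecreasing, $m_q/q\le\Lambda$. Integrating against
$2q^{-2}dq$, we find that $E[\hat Y^2]\le7\Lambda^2+9\Lambda$. This is at most
$43\Lambda^2$, because $\Lambda\ge1/4$.\qed

\medskip\noindent
{\bf Proof of Lemma \ref{int}.}
(a) The copy is at least as fast as the system, so $W_q\ge\hat W_q$. By
(\ref{tag}), every job leaves the copy first, and $X\ge\hat X$. For $q<r$, the
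nonnegative process $(W_q^2-\hat W_q^2)/2$ starts from 0 and has drift
$DW_q-a(q)(W_q-\hat W_q)$. Thus
\begin{equation}\label{dW}
a(q)\,\mathcal I[W_q-\hat W_q]\le\mathcal I[DW_q].
\end{equation}
Take a job of final level $q<r$ arriving at $t_0\in(\tau,\tau']$. Let
$t_1\le t_2$ be its departure times from the copy and from the system, both
truncated at $\tau'$. If $t_1<t_2$, subtracting the two versions of (\ref{tag})
shows that
\[
(1+\delta)(t_2-t_1)\le(W_q-\hat W_q)(t_0-)+\int_{t_0}^{t_2}D\,dt+A_q(t_1,t_2].
\]
If $t_1=t_2$ this is trivial. By optional stopping, $a(q-)E[t_2-t_1]$ is at most
the mean of the first two terms on the right. Now sum over the Poisson arrivals.
The integrals of $D$ add up to $\mathcal I[DX]$, and $a(q-)\ge a(r-)$. The other
terms are bounded by (\ref{dW}) and (\ref{mu}).

(b) Consider only the work below level $r$. Over an interval between integrable
stopping times, at both ends of which a copy is empty, the integral of
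$\one_{\hat X\le x}-p$ has mean zero. Indeed, busy periods begin at a constant
rate during idle time, so that mean is a fixed multiple of the mean idle time.
The multiple is zero by the renewal-reward theorem.

Let $\tau''$ be the first time from $\tau'$ onwards at which the copy is empty.
It is integrable, so the integral over $[\tau,\tau'']$ has mean zero. A second
copy, started at $\tau'$, has no more jobs than the first and is also empty at
$\tau''$. Hence the integral for the first copy over $[\tau',\tau'']$ has
nonpositive mean. Subtracting proves (b).

(c) Here let the copy have speed $\sigma=1+\delta-h/3$, and put
\[
Q(t)=\max_{\tau\le v\le t}\int_v^t(D(v')-h/3)\,dv' .
\]
As in Section 3, $\mathcal I[\one_{Q>0}]\le3\mathcal I[D]/h$. For $q<r$, looking
back to the last time when $W_q=0$ shows that $W_q\le\hat W_q+Q$. The drift of
$\hat W_q^2/2$ is $b(q)-(a(q)-h/3)\hat W_q$, so
\[
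\mathcal I[\hat W_q]\le\frac{3b(q)}{2a(q)}\,\mathcal I[1].
\]
Suppose that a job of final level $q\in J$ arrives at $t_0$ and is present at a
time $t$ when $Q(t)=0$. The work done in $[t_0,t]$ is at least
$\sigma(t-t_0)+Q(t_0)$. By (\ref{tag}),
\[
\sigma(t-t_0)\le\hat W_q(t_0-)+T+A_q(t_0,t].
\]
Let $Z$ be the supremum over $t\ge t_0$ of
$A_q(t_0,t]-[1+\delta-\frac23a(q-)](t-t_0)$. By the Pollaczek-Khinchin formula,
$E[Z]\le3b(q)/a(q)$. Since $h\le a(q-)$,
\[
t-t_0\le3\,[\hat W_q(t_0-)+T+Z]/a(q-).
\]
Summing over the arrivals and comparing with (\ref{nu}), we obtain
$\mathcal I[M\one_{Q=0}]\le14\nu(J)\mathcal I[1]$. Markov's inequality completes
the proof.\qed

\medskip\noindent
{\bf Proof of Lemma \ref{reserve}.}
Write $\eta=\eta(r-)$. We first show that
\begin{equation}\label{bg}
\av{sz^B;U=0}\ge z\eta\av{z^B}.
\end{equation}
List the remaining phases of level at least $r$ in order of priority. Give each
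the weight $z^n$, where $n$ is the number of jobs whose last phase is this one or
a later one in the list. Let $\Psi$ be the weighted sum of the remaining lengths.
Between arrivals, $\Psi$ falls at rate $sz^B\one_{U=0}$. It is at most
$1/\gamma$ times the greatest length of a job received so far, so
$E[\Psi(t)]=o(t)$.

Consider an arrival. Condition on the observed history, and on the path of each
old job until it finishes or first reaches a level of at least $r$. This
determines $B$, and the remaining paths are independent. Let $R$ be the final
level of the new job, and let $n$ be the number of old jobs whose final level
exceeds $R$. By the equality case of (\ref{am}), the new phases add
$E[Rz^{n+1};R\ge r]$ to the mean of $\Psi$.

If $R\ge r$, the new job also multiplies by $z$ the weight of every old phase
that precedes its own last phase. For any one old job, the loss per unit length
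is a nonnegative function of the level, determined by the other jobs. By
(\ref{am}), the mean loss is not reduced if we charge that job only for its last
phase, with a length equal to its final level. The jobs so charged have final
levels at most $R$, and weights $z^{n+1},\ldots,z^B$. The mean loss is therefore
at most
\[
E\big[(1-z)R\,(z^{n+1}+\cdots+z^B);R\ge r\big]
=E\big[R\,(z^{n+1}-z^{B+1});R\ge r\big].
\]
The net gain is at least $z^{B+1}\eta/\lambda$, and (\ref{bg}) follows.

For a new job, let $S$ be its work below level $r$, and $I=\one_{R\ge r}$. Then
$\lambda E[S]=1-\eta$, $\lambda rE[I]\le\eta$ and
$\lambda\theta E[S^2]\le2\gamma H(r)$. Recall that $B$ can fall, and $\omega$
can rise, only when $U=0$.

The bounded process $z^B(1-e^{-\theta U})/\theta$ has zero average drift. Since
$(1-z)/\theta=zr$, this means that
\[
\av{sG}=\av{sz^B;U=0}+\frac\lambda\theta E[z^I(1-e^{-\theta S})]\av G
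-z\lambda rE[I]\av{z^B-G}.
\]
By (\ref{bg}), the right-hand side is at least
\[
\big(z\eta+\lambda E[S-\theta S^2/2-\gamma IS]\big)\av G
\ge\big(1-\gamma H(r)-\gamma\lambda E[T;R\ge r]\big)\av G .
\]
Here we used $\eta+\lambda E[IS]=\lambda E[T;R\ge r]$. Now (\ref{H}) and
$G\le z^B$ give (\ref{r1}).

Finally, consider the bounded process $z^B\omega f(U)$, where
$f(x)=x(1-\theta x)$. On $[0,1/\theta]$ we have $0\le f\le1/(4\theta)$ and
$|f'|\le1$. When $\omega=1$, an arrival changes the process to
\[
z^{B+I}\max\{f(U+S),0\}\ge z^B\big[f(U)+f'(U)S-\theta S^2-rI/4\big].
\]
Between arrivals its derivative is $z^B\omega s\,[\one_{U=0}-f'(U)]$. Its average
drift is zero, and so
\[
\av{sz^B;U=0}\le\av{z^B\omega\,(|s-1+\eta|+2\gamma H(r)+\eta/4)}.
\]
Since $|s-1+\eta|\le\eta+\delta+D$, inequality (\ref{r2}) follows from
(\ref{bg}).\qed

\end{document}
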